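\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ii}{\mathrm i}
\allowdisplaybreaks

\title{\bf Minimax Rank-Based Testing of Independence Between High-Dimensional Random Vectors:\\ A Third Phase Between Max and Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how weak the dependence between a $p$-dimensional and a $q$-dimensional random vector can be and still be detected, when its strength is measured by the $s$ largest cross rank correlations. We assume only continuous margins and a bound on the average pairwise dependence within each vector, which defines effective dimensions $d_X\le p$ and $d_Y\le q$. For a sample of size $n$ with $d_Xd_Y\le n^4$ and $\log(pq)\le n$, we determine the minimax detection threshold up to constants for every $s$. The threshold has the same order for the squares of Spearman's $\rho$ and Kendall's $\tau$, for Hoeffding's $D$, Blum-Kiefer-Rosenblatt's $R$ and Bergsma-Dassios-Yanagimoto's $\tau^*$. One sample-splitting rank test attains it without knowing $s$ or the dependence within the vectors.

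For $d_Xd_Y\le n^2$ the threshold has the sparse and dense phases known from Gaussian models. Beyond this point a third phase can open between them, in which the threshold is attained by summing estimated squares of degenerate rank correlations. We give alternatives in this phase, stronger than the threshold by a factor of order $n^{1/4}/\log n$, under which the statistics of the Spearman and Kendall max-sum tests behave asymptotically as under independence. For larger dimensions we give upper and lower bounds, which show that the three-phase formula eventually fails.
\end{abstract}

\section{Introduction}

Deciding whether two groups of variables are independent is a basic step in multivariate analysis, and in genetic and financial data both groups are often larger than the sample. A test for such data should need little knowledge of the distribution and should respond to nonlinear dependence. It should also be powerful whether the dependence lies in a few pairs of coordinates or in many.

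For vectors of fixed dimension, the distance covariance of \citet{szekely2007} gives a consistent test. Its behaviour in high dimensions was studied by \citet{zhu2020} and \citet{gao2021}, and the former proposed aggregating dependence measures over pairs of coordinates. \citet{zhou2024} summed the degenerate rank correlations $D$, $R$ and $\tau^*$ \citep{hoeffding1948,blum1961,bergsma2014} over all pairs. For the related problem of mutual independence, maxima and sums of rank correlations were studied by \citet{han2017}, \citet{leung2018} and \citet{drton2020}.

Our starting point is \citet{wang2024}, who combine the maximum and the sum of squares of the $pq$ cross rank correlations. Their aim is a test that is free of distributional assumptions and is powerful under both sparse and dense alternatives. They derive the null law of the combination for $m$-dependent vectors, and prove rate-optimality when the signal is measured by the largest single correlation. They also report from simulations that summing the \emph{squares} of $D$, $R$ or $\tau^*$ works better than summing these correlations themselves. Later work treats $L_q$ norms of rank correlations for mutual independence \citep{zhao2026} and general criteria for the asymptotic independence of sums and maxima \citep{shi2026}. These results do not say what can be detected at a general sparsity level, or whether a maximum and a sum suffice to detect it.

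Gaussian theory suggests that they nearly do. For an $s$-sparse normal mean there are two phases \citep{ingster1997,donoho2004,collier2017}, and the better of the maximum and the sum of squares is within a logarithmic factor of optimal. \citet{kotekal2021} treat structured correlations, and \citet{wyt2024} obtain two phases over classes of Gaussian covariance matrices with bounded Frobenius norm. For two Gaussian vectors, \citet{ramdas2016} prove a lower bound for dense alternatives.

In this paper we show that the answer changes when only pairwise dependence within the vectors is controlled. Suppose that, on average, a coordinate of $\bm X$ carries as much pairwise dependence as in an $m_p$-dependent sequence, and define $m_q$ likewise for $\bm Y$ (Assumption \ref{ass}). Put
\begin{equation}\label{params}
d_X=\frac p{m_p},\quad d_Y=\frac q{m_q},\quad \omega=\sqrt{pq\,m_pm_q},\quad
\lambda=1+\frac{\sqrt{(d_X\wedge n^2)(d_Y\wedge n^2)}}{n}.
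\end{equation}
We measure the signal by the average of the $s$ largest values of $\rho_{ij}^2$, $\tau_{ij}^2$, $D_{ij}$, $R_{ij}$ or $\tau^*_{ij}$. Our contributions are the following.
\begin{enumerate}
\item If $d_Xd_Y\le n^4$ and $\log(pq)\le n$, the minimax detection threshold is, for every $s$, of order
\begin{equation}\label{phases}
\begin{cases}
n^{-1}\log(1+\omega/s), & s\le\omega,\\
n^{-1}(\omega/s)^{1/2}, & \omega\le s\le\omega\lambda^2,\\
n^{-1}\omega\lambda/s, & s\ge\omega\lambda^2.
\end{cases}
\end{equation}
A single rank test attains it. When $\lambda$ is bounded, \eqref{phases} is the Gaussian rate $n^{-1}\log(1+\omega/s)$. When $\lambda$ is large, the dense threshold is $\lambda$ times the Gaussian one and a middle phase appears.
\item The middle phase is attained by a weighted, sample-split version of the sum of squares of $\tau^*$. For $p=n$ and $q=n^3$ we show that the Spearman and Kendall max-sum statistics, and the plain sums of $D$, $R$ and $\tau^*$, miss the threshold by a power of $n$. This gives a theoretical reason for the squaring advocated by \citet{wang2024}.
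\item Our upper and lower bounds also apply when $d_Xd_Y>n^4$. They still match in the dense phase, and in the sparse phase if the effective dimensions are polynomial in $n$. In the middle phase they do not, and we show that \eqref{phases} fails for $p=q=\lfloor n^\gamma\rfloor$, $m_p=m_q=1$ and $\gamma>4$.
\end{enumerate}

Two earlier results resemble parts of \eqref{phases}. \citet{carpentier2019} found a rate of the same form as the middle phase for a Gaussian vector with \emph{unknown variance}. The null variance of a rank correlation is known exactly, but we show that higher-order dependence can imitate an unknown variance. Our lower bound borrows the idea of moment matching from that literature, and combines it with the birthday bound of \citet{diaconis1980}. \citet{canonne2021} test the uniform law on $\{-1,1\}^N$ against arbitrary laws whose squared mean norm exceeds a multiple of $\sqrt N/n+N/n^2$. This is a one-sample analogue of our dense upper bound, with a known null law. Unbiased estimates of higher powers of a signal were used for adaptive testing by \citet{he2021}.

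\textsc{Notation.} We write $N=pq$, $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$, and $I(\cdot)$ for an indicator. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. A random sign is uniform on $\{-1,1\}$. Total variation distance is denoted by $\TV$, and $\mathrm H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use that $\TV\le\mathrm H$, that $\mathrm H^2\le2\wedge\chi^2$, and that $\mathrm H^2$ is subadditive over products.

Section \ref{sec:stat} presents the tests and the theorems, and Section \ref{sec:con} concludes. The proofs are in the appendices.

\section{Test statistics}\label{sec:stat}

We observe $n$ independent copies $(\bm X_l,\bm Y_l)$ of $(\bm X,\bm Y)\in\mathbb R^p\times\mathbb R^q$, whose law is $P$, and we test
\[
H_0:\ \bm X\text{ and }\bm Y\text{ are independent.}
\]

\subsection{The hypotheses}

For real variables $U,V$ with continuous distributions, let
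\[
\Delta(x,y)=\P(U\le x,V\le y)-\P(U\le x)\P(V\le y),
\]
and let $V'$ be a copy of $V$ independent of $U$. The population rank correlations are
\begin{gather*}
\rho=12\,\E\Delta(U,V'),\qquad \tau=4\,\E\Delta(U,V)+4\,\E\Delta(U,V'),\\
D=\E\Delta^2(U,V),\qquad R=\E\Delta^2(U,V'),\qquad\tau^*=12D+24R.
\end{gather*}
For the last expression see \citet{yanagimoto1970} and \citet{drton2020}. Other normalizations differ by constant factors. A subscript $ij$ refers to the pair $(X_i,Y_j)$. Throughout, $\iota$ denotes any one of
\[
\rho^2,\qquad\tau^2,\qquad D,\qquad R,\qquad\tau^*.
\]
Within each vector we measure dependence by $\kappa(U,V)=4\sup|\Delta|\in[0,1]$ \citep{schweizer1981}. Fix integers $1\le m_p\le p$ and $1\le m_q\le q$.

\begin{assumption}\label{ass}
Every coordinate has a continuous distribution, and
\[
\sum_{i,i'=1}^p\kappa^2(X_i,X_{i'})\le(2m_p+1)p,\qquad
\sum_{j,j'=1}^q\kappa^2(Y_j,Y_{j'})\le(2m_q+1)q.
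\]
\end{assumption}

The assumption holds for the $m_p$- and $m_q$-dependent vectors of \citet{wang2024}. It needs no ordering of the coordinates and does not restrict how $\bm X$ and $\bm Y$ are coupled. Every law with continuous margins satisfies it for some $m_p$ and $m_q$.

Let $\mathcal P$ be the class of laws satisfying Assumption \ref{ass}, and let $\mathcal P_0$ be the subclass on which $H_0$ holds. For an integer $1\le s\le N$, define
\[
H_a(s,\delta)=\Big\{P\in\mathcal P:\ \max_{|\mathcal S|=s}\frac1s\sum_{(i,j)\in\mathcal S}\iota_{ij}\ge\delta\Big\}.
\]
Thus $s=1$ gives the alternatives targeted by a maximum, and $s=N$ gives those targeted by a sum. The remaining correlations are not required to vanish.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The \emph{minimax threshold} $\delta_n^*(s)$ is the infimum of those $\delta>0$ for which some test has size at most $\alpha$ on $\mathcal P_0$ and power at least $1-\beta$ on $H_a(s,\delta)$. The test need not be based on ranks, and it may use $s$, $m_p$ and $m_q$. With the notation \eqref{params}, put
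\[
r_n(s)=\frac1n\min\Big\{\log\Big(1+\sqrt{\frac\omega s}\Big),\ \frac{\omega\lambda}s\Big\}.
\]
This has the order displayed in \eqref{phases}.

\subsection{The weighted sum-type statistics}

Fix an integer $K\ge2$; the choice $K=2$ suffices when $d_Xd_Y\le n^4$. We first describe one \emph{run}, which uses $(4K+7)m$ observations, each of them once.

From $5m$ observations form $3m$ reference points $(\bm x^a,\bm y^a)$. Of these, $m$ are observations $(\bm X_l,\bm Y_l)$ and $2m$ are mismatched pairs $(\bm X_l,\bm Y_{l'})$. Equip $\mathbb R^{3m}$ with the inner product $\langle f,g\rangle=(3m)^{-1}\sum_af(a)g(a)$. Two further observations, with indices $l$ and $l'$, define vectors $\xi_{ij}\in\mathbb R^{3m}$ by
\[
\xi_{ij}(a)=\tfrac12\{I(X_{l,i}\le x_i^a)-I(X_{l',i}\le x_i^a)\}\{I(Y_{l,j}\le y_j^a)-I(Y_{l',j}\le y_j^a)\}.
\]
Let $\bar\xi^{(0)}_{ij},\dots,\bar\xi^{(2K)}_{ij}$ be the averages of $\xi_{ij}$ over $2K+1$ disjoint blocks of $m$ pairs of observations. Put
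\[
\hat t^{(r)}_{ij}=\langle\bar\xi_{ij}^{(2r-1)},\bar\xi_{ij}^{(2r)}\rangle,\qquad
w_{ij}=\exp\big(m\|\bar\xi^{(0)}_{ij}\|^2/2\big).
\]
Each $\hat t^{(r)}_{ij}$ is a rank-based unbiased estimate of $\tau^*_{ij}/36$. The run returns $\max_{1\le k\le K}|T_k|$, where
\[
T_1=m\sum_{i,j}\hat t^{(1)}_{ij},\qquad
T_k=m^k\sum_{i,j}w_{ij}\prod_{r=1}^k\hat t^{(r)}_{ij}\quad(2\le k\le K).
\]
Here $T_1$ corresponds to the sum of $\tau^*$ in \citet{zhou2024}, and $T_2$ to the sum of its squares in \citet{wang2024}. The exponential weights take over the role of the maximum.

To calibrate the test, put
\[
c_K=\frac{15^{-2K}}{16},\quad J=\Big\lceil\frac{\log(2/\beta)}{c_K}\Big\rceil,\quad B=\Big\lceil\frac1\alpha\Big\rceil,\quad n_0=(2B+1)J(4K+7),
\]
and $m=\lfloor n/n_0\rfloor$. Let $T^{(0)}$ be the largest output of $J$ runs on disjoint data. Compute $T^{(1)},\dots,T^{(B)}$ in the same way from further disjoint data, with every observation replaced by a mismatched pair made from two fresh observations. We reject $H_0$ when
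\begin{equation}\label{test}
T^{(0)}>\max_{1\le b\le B}T^{(b)}.
\end{equation}
The test does not depend on $s$, $m_p$, $m_q$ or $\iota$. It is designed to attain the optimal rate, and its constants are far too large for use in small samples.

\begin{theorem}\label{th:upper}
Suppose that $n\ge n_0$. The test \eqref{test} has size at most $\alpha$ under every law satisfying $H_0$. There is a constant $C=C(\alpha,\beta,K)$ such that, for all $p,q,m_p,m_q$ and $s$, its power on $H_a(s,\delta)$ is at least $1-\beta$ whenever
\begin{equation}\label{upper}
\delta\ge\frac Cn\min\bigg[\frac{\omega\lambda}s,\ \min_{2\le k\le K}\log\Big\{1+\Big(\frac{\omega+Nn^{-k}}s\Big)^{1/k}\Big\}\bigg].
\end{equation}
For laws under which $\bm X$ is an $m_p$-dependent sequence and $\bm Y$ is an $m_q$-dependent sequence, the factor $\lambda$ may be replaced by $1$.
\end{theorem}

Here $m_p$-dependence means that $(X_i)_{i\le l}$ and $(X_i)_{i>l+m_p}$ are independent for every $l$. Under Assumption \ref{ass} alone, the variance of $T_k$ under an alternative can be much larger than its squared mean, so Chebyshev's inequality is not enough. The proof uses a fourth-moment inequality that holds for every joint law (Lemma \ref{lem:anti}).

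We next give the lower bound.

\begin{theorem}\label{th:lower}
Suppose that $\log N\le n$. There is a constant $c=c(\alpha,\beta)>0$ such that $\delta^*_n(s)\ge c\,r_n(s)$ for all $p,q,m_p,m_q$ and $s$.
\end{theorem}

The least favourable laws describe a finite population of latent types, large enough that a sample rarely contains a type twice. We plant a sparse signal in the population, and add type effects whose negative correlations cancel it in every pair of distinct types. The signal then first appears in quadruples of observations. Together, the two theorems give our main result.

\begin{theorem}\label{th:main}
Suppose that $n\ge n_0$ and $\log N\le n$. Then $\delta^*_n(s)\asymp r_n(s)$, and the test \eqref{test} is rate-optimal, in each of the following cases:
\begin{itemize}
\item[(i)] $d_Xd_Y\le n^4$ and $1\le s\le N$;
\item[(ii)] $d_Xd_Y\le n^{2K}$ and $s\le\omega$;
\item[(iii)] $d_X$ and $d_Y$ are arbitrary and $s\ge\omega\lambda^2$.
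\end{itemize}
The constants depend only on $\alpha$, $\beta$ and $K$.
\end{theorem}

For example, let $p=q=n^2$, $m_p=m_q=1$ and $s=n^3$. The Gaussian rate is $n^{-2}$, whereas the threshold is $n^{-3/2}$. By the last part of Theorem \ref{th:upper}, the same test attains $n^{-2}$ if the vectors are $1$-dependent. The gap is therefore the price of controlling only the average pairwise dependence.

\subsection{The max-sum statistics}

Let $\tilde\iota_{ij}$ be the usual sample version of $\iota_{ij}$: the square of Spearman's or Kendall's coefficient, or the U-statistic for $D$, $R$ or $\tau^*$. Write $\P_0$ and $\E_0$ when all $p+q$ coordinates are independent and continuous, and define
\[
L=\max_{i,j}\tilde\iota_{ij},\qquad S=\frac n{\sqrt N}\sum_{i,j}(\tilde\iota_{ij}-\E_0\tilde\iota_{ij}).
\]
Let the vector $\bm S$ consist of $S$ and a fixed number of its versions computed after independent random permutations of $\bm X_1,\dots,\bm X_n$. With a fixed number of permutations, the Spearman and Kendall max-sum tests of \citet{wang2024} are functions of $(\bm S,L)$. For the degenerate correlations, $S$ is a multiple of the sum used by \citet{zhou2024}.

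\begin{theorem}\label{th:maxsum}
Let $p=n$, $q=n^3$, $m_p=m_q=1$ and $s=\lceil n^{5/2}\rceil$, so that $\delta_n^*(s)\asymp n^{-5/4}$. There are a constant $c>0$ and random laws $P_n$, which belong to $H_a\{s,c/(n\log n)\}$ with probability tending to one, with the following property. Write $\E_1$ when $P_n$ is drawn first and the sample is then drawn from $P_n$. For every fixed vector $\bm z$ and all thresholds $x_n$ with $N\,\P_0(\tilde\iota_{11}>x_n)=O(1)$,
\[
\E_1\{e^{\ii\bm z^\top\bm S}I(L\le x_n)\}-\E_0\{e^{\ii\bm z^\top\bm S}I(L\le x_n)\}\to0.
\]
\end{theorem}

The condition on $x_n$ holds for the usual Gumbel thresholds \citep{han2017,drton2020}. Hence any joint limit law of $\bm S$ and the normalized maximum under $\P_0$ is also their limit law under the mixture. A test that rejects on a continuity set of this law has worst-case power at most its size plus $o(1)$, although the signal exceeds the threshold by a factor of order $n^{1/4}/\log n$. The theorem makes no claim about sums of squares of $D$, $R$ or $\tau^*$.

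\subsection{Higher dimensions}

Some restriction on the dimensions is needed in Theorem \ref{th:main}(i).

\begin{theorem}\label{th:high}
Fix $\gamma>4$. Let $p=q=\lfloor n^\gamma\rfloor$, $m_p=m_q=1$ and $p\le s\le p\sqrt n$. There are positive constants $c$ and $C$, depending on $\alpha$, $\beta$ and $\gamma$, such that for all large $n$,
\[
\frac cn\Big(\frac ps\Big)^{1/\lceil\gamma/2\rceil}\le\delta^*_n(s)\le\frac Cn\Big(\frac ps\Big)^{1/\lceil\gamma\rceil}.
\]
\end{theorem}

In this range the exponent $1/2$ of the middle phase is thus replaced by one of order $1/\gamma$. The benefit of pooling many weak correlations fades as the dimension grows.

\section{Conclusion}\label{sec:con}

Under a bound on the average pairwise dependence within each vector, we have determined the detection threshold for five rank correlations at every sparsity level, provided that $d_Xd_Y\le n^4$ and $\log(pq)\le n$. The threshold agrees with Gaussian theory when $\lambda$ is bounded. When $\lambda$ is large it has a third phase, which is attained by estimated squares of degenerate rank correlations. We have not determined the threshold for $\omega<s<\omega\lambda^2$ when $d_Xd_Y>n^4$. We also do not know whether a permutation test without sample splitting attains the same rates.

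\appendix
\section{Proofs of theorems}

We use the following facts about a single pair of variables.

\begin{lemma}\label{lem:pair}
(a) Every pair with continuous margins satisfies $\iota\le6\tau^*$ and $\sup\Delta^2\le4\sqrt R$.

(b) Let $\sigma,\sigma'$ be random signs with $\E\sigma\sigma'=c$. Let $U,U'$ be uniform on $(0,1)$, independent of each other and of the signs. Then the pair $(\sigma U,\sigma'U')$ has $\kappa=|c|$ and $\iota\ge c^2/144$.
\end{lemma}

\subsection*{Proof of Theorem \ref{th:upper}}

\begin{lemma}\label{lem:anti}
Let $(\xi_e)$ be a finite family of random vectors in a Euclidean space, with $\|\xi_e\|\le1$ and an arbitrary joint law. Let $\bar\xi^{(1)},\dots,\bar\xi^{(2k)}$ be independent averages of $m$ independent copies of the family. For constants $w_e\ge0$, put
\[
F_m=\sum_ew_e\prod_{r=1}^k\langle\bar\xi_e^{(2r-1)},\bar\xi_e^{(2r)}\rangle,\qquad
\mu=\E F_m=\sum_ew_e\|\E\xi_e\|^{2k}.
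\]
Suppose that (a) $m^{-2k}\sum_ew_e\le2\mu$, or (b) $m^{-2k}\E F_1^2\le\mu^2$. Then
\[
\P(|F_m|\ge\mu/2)\ge15^{-2k}/8.
\]
\end{lemma}

Write $e=(i,j)$, and let $\E_*$ denote expectation given the reference points. Then $\E_*\xi_e(a)=\Delta_{ij}(x_i^a,y_j^a)$. Put
\[
g_e=\|\E_*\xi_e\|^2,\qquad t_e=\E g_e=\frac{D_e+2R_e}3=\frac{\tau_e^*}{36},\qquad\eta_e=\bar\xi_e^{(0)}-\E_*\xi_e.
\]
Since $|\xi_e(a)|\le1/2$, Hoeffding's inequality bounds the conditional probability of $|\eta_e(a)|\ge x$ by $2\exp(-2mx^2)$. Integrating this bound and applying Jensen's inequality to the average over $a$ gives the first of the inequalities
\begin{equation}\label{eta}
\E_*\exp(m\|\eta_e\|^2)\le3,\qquad\E_*\,m\|\eta_e\|^2\le1/4.
\end{equation}
The second is a variance bound.

\emph{Step 1: the null hypothesis.}
Under $H_0$ the variables $T^{(0)},\dots,T^{(B)}$ are independent and identically distributed. The size is therefore at most $1/(B+1)\le\alpha$.

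For $P\in\mathcal P_0$ we have $\E_*\xi_e=0$ and
\[
\E_*\xi_{ij}(a)\xi_{i'j'}(a')=\Delta_{X_i,X_{i'}}(x_i^a,x_{i'}^{a'})\,\Delta_{Y_j,Y_{j'}}(y_j^a,y_{j'}^{a'}).
\]
Hence $\|\E_*\xi_{ij}\otimes\xi_{i'j'}\|\le\kappa(X_i,X_{i'})\kappa(Y_j,Y_{j'})/16$. By \eqref{eta}, $\E_*w_ew_{e'}\le3$. For every $1\le k\le K$ it follows that
\[
\E_*T_k^2\le3\sum_{e,e'}\|\E_*\xi_e\otimes\xi_{e'}\|^{2k}\le3\omega^2.
\]

Now let $P\in H_a(s,\delta)$. The mismatched pairs have a law in $\mathcal P_0$. With $\Gamma=(6BJK/\beta)^{1/2}$, Markov's inequality gives $\P(\max_{b\ge1}T^{(b)}>\Gamma\omega)\le\beta/2$. Since $(1-c_K)^J\le\beta/2$, it suffices to prove that in one run
\begin{equation}\label{goal}
\P(|T_k|>\Gamma\omega)\ge c_K\quad\text{for some }k\le K.
\end{equation}
Let $\bar t$ be the average of the $s$ largest $t_e$. By Lemma \ref{lem:pair}, $\bar t\ge\delta/216$. Also $n\le2n_0m$. Below, $C_1$ denotes a constant that can be made as large as needed by increasing $C$.

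\emph{Step 2: the minimum in \eqref{upper} is attained at some $k\ge2$.}
Put $y=(\omega+Nn^{-k})/s$ and $z=\log(1+y^{1/k})$. Then $m\bar t/2\ge C_1z$. Since $s\le N$, we also have $z\ge1/(2n)$.

Among the indices of the $s$ largest $t_e$, let $\mathcal I$ consist of those with $t_e\ge\bar t/2$. Then $\sum_{e\in\mathcal I}t_e\ge s\bar t/2$, and $t_e\ge128^2/m^2$ on $\mathcal I$. Lemma \ref{lem:pair} gives $\sup\Delta_e^2\le5\sqrt{t_e}$, so $\var(g_e)\le2t_e^{3/2}/m$. Thus, for $e\in\mathcal I$,
\[
\P(g_e<t_e/2)\le8/(m\sqrt{t_e})\le1/16.
\]
Call $e\in\mathcal I$ good if $g_e\ge t_e/2$ and $m\|\eta_e\|^2\le4$. By \eqref{eta}, each $e\in\mathcal I$ is good with probability at least $7/8$. Since $w_e\ge\exp(mg_e/4-m\|\eta_e\|^2/2)$, a good index satisfies
\[
m^kw_eg_e^k\ge2^{-k-3}f(mt_e),\qquad\text{where }f(x)=x^k\exp(x/8).
\]
The function $f$ is convex and increasing on $[0,\infty)$, with $f(0)=0$. For $C_1\ge8k$, the inequality $z\exp(z)\ge\exp(z)-1$ gives
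\[
\sum_{e\in\mathcal I}f(mt_e)\ge sf(m\bar t/2)\ge sf(C_1z)\ge C_1^ksy.
\]
By Markov's inequality, the good indices carry at least half of this sum with probability at least $3/4$. On that event, $\mu=\sum_ew_eg_e^k$ satisfies
\begin{equation}\label{mu}
m^k\mu\ge2^{-k-4}C_1^k(\omega+Nn^{-k})>2\Gamma\omega+36Nm^{-k}.
\end{equation}

If $g_e<m^{-2}$, then $\E_*w_e\le3\exp(mg_e)\le9$ by \eqref{eta}. With probability at least $3/4$, these weights sum to at most $36N$. Every other index has $m^{-2k}w_e\le w_eg_e^k$. Hence, with probability at least $1/2$, both \eqref{mu} and
\[
m^{-2k}\sum_ew_e\le\mu+36Nm^{-2k}\le2\mu
\]
hold. This event depends only on the reference points and block $0$. Applying Lemma \ref{lem:anti}(a) conditionally on them proves \eqref{goal}.

\emph{Step 3: the minimum in \eqref{upper} is $\omega\lambda/s$.}
Now $t=\sum_et_e$ satisfies $mt\ge C_1\omega\lambda$. Let $\xi$ and $\xi'$ be formed from observations $1,2$ and $3,4$. For each reference point, $\sum_e\xi_e(a)\xi'_e(a)=G_XG_Y$, where
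\[
G_X=\frac12\sum_i\{I(X_{1,i}\le x_i^a)-I(X_{2,i}\le x_i^a)\}\{I(X_{3,i}\le x_i^a)-I(X_{4,i}\le x_i^a)\}
\]
and $G_Y$ is defined likewise. We have $|G_X|\le p$ and
\[
\E_*G_X^2=\sum_{i,i'}\Delta^2_{X_i,X_{i'}}(x_i^a,x_{i'}^a)\le pm_p,
\]
with the corresponding bounds for $G_Y$. Therefore
\begin{equation}\label{GG}
0\le\sum_{i,j}\Delta_{ij}^2(x_i^a,y_j^a)=\E_*G_XG_Y\le\omega,\qquad
\E_*(G_XG_Y)^2\le\omega^2(d_X\wedge d_Y).
\end{equation}
Put $\mu=\sum_eg_e$. The first bound gives $\var(\mu)\le\omega t/(3m)$, so $\mu\ge t/2$ with probability at least $1/2$. It also gives $t\le\omega$. Hence $\lambda<n$, so $d_X\wedge d_Y<n^2$, and
\[
\omega(\lambda-1)=\min\{N/n,\ \omega\sqrt{d_X\wedge d_Y}\}.
\]
We apply Lemma \ref{lem:anti} with $k=1$ and $w_e=1$, conditionally on reference points with $\mu\ge t/2$. If the minimum above is $N/n$, condition (a) holds. Otherwise condition (b) holds, by the second bound in \eqref{GG} and Jensen's inequality. Since $m\mu/2>\Gamma\omega$, this proves \eqref{goal}.

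Finally, suppose that the two vectors are $m_p$- and $m_q$-dependent. Splitting the indices modulo $m_p+1$ writes $G_X$ as $m_p+1$ sums, each of at most $2p/m_p$ independent, centred and bounded terms. Thus $\E_*G_X^4=O(p^2m_p^2)$, and likewise for $G_Y$. Hence $\E_*(G_XG_Y)^2=O(\omega^2)$, and the argument with condition (b) needs only $mt\ge C_1\omega$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{th:lower}}

All the laws below are specified by a vector of signs. Each observed coordinate is its sign multiplied by an independent uniform variable on $(0,1)$, so Lemma \ref{lem:pair}(b) applies to every pair of distinct coordinates.

\emph{The construction.}
Let $p\le q$ be any positive integers and let $M\ge p\vee n^2$. Let $A$ be an $M\times p$ matrix of independent random signs. There is an absolute constant $\Lambda\ge1$ such that the event $\mathcal G=\{\|A\|_{\rm op}^2\le\Lambda M\}$ has probability at least $1-2e^{-M}$ \citep[Theorem 4.4.5]{vershynin2018}. For $1/N\le\pi\le1$ and $0<\epsilon\le1/4$, put
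\[
v=\pi\epsilon^2,\qquad\bar v=-\tfrac12\log(1-2\pi\sin^2\epsilon).
\]
Then $|\bar v-v|\le2\pi\epsilon^4$ and $\bar v\le2v$. Choose $u\in\{0,\bar v\}$.

Independently of $A$, let the $\theta_{ij}$ be independent, equal to $\pm\epsilon$ with probability $\pi/2$ each and to $0$ otherwise. Write $\theta_j=(\theta_{ij})_{i\le p}$. Given $A$ and $\theta$, let $\psi_1,\dots,\psi_q$ be independent $\mathcal N\{0,u(\Lambda M\mathbf I_M-AA^\top)\}$ vectors on $\mathcal G$, and let them be zero off $\mathcal G$. Put $\phi_j=A\theta_j+\psi_j\in\mathbb R^M$.

These variables define a random law $P$. To draw from $P$, take a type $W$ uniform on $\{1,\dots,M\}$ and an independent random sign $\zeta$. Given these, take independent $V_j\in\{-1,1\}$ with means $e^{-1/2}\sin\phi_j(W)$. The sign of $X_i$ is $\zeta A_{Wi}$ and the sign of $Y_j$ is $\zeta V_j$. Their correlation under $P$ is
\[
c_{ij}=e^{-1/2}M^{-1}\sum_{w=1}^MA_{wi}\sin\phi_j(w).
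\]
Let $P'$ be an independent copy of $P$, and put $\Q_1=\E P^{\otimes n}$ and $\Q_0=\E(P_{\bm X}\otimes P'_{\bm Y})^{\otimes n}$.

\begin{lemma}\label{lem:con}
Suppose that $pv+\Lambda Mu\le1/4$. The following hold with an absolute constant $C$.
\begin{itemize}
\item[(a)] With probability at least $1-p/M-2e^{-M}-Cq(pv^2+Mu^2)$,
\[
\sum_{i\ne i'}\kappa^2(X_i,X_{i'})\le p\quad\text{and}\quad\sum_{j\ne j'}\kappa^2(Y_j,Y_{j'})\le q.
\]
If $u=\bar v$, then on $\mathcal G$ we have $\E\{\sin\phi_j(w)\sin\phi_j(w')\mid A\}=0$ for $w\ne w'$.
\item[(b)] With probability at least $1/32$, at least $N\pi/8$ pairs have $|c_{ij}|\ge\epsilon/4$. This probability tends to one if $N\pi\to\infty$ and $q\to\infty$.
\item[(c)] $\TV(\Q_1,\Q_0)\le3n^2/M+3(4N\Upsilon+8Me^{-M})^{1/2}$, where
\[
\Upsilon=\begin{cases}\pi^2\{\cosh(n\epsilon^2)-1\},&\text{if }u=0,\\
C\pi^2(n\epsilon^2)^4,&\text{if }u=\bar v\text{ and }n\epsilon^2\le1/16.\end{cases}
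\]
\end{itemize}
\end{lemma}

\emph{Step 1: choice of parameters.}
Given $1\le s\le N$, let $\pi=s/N$, $x=\sqrt N/s$ and $M=1000(p\vee n^2)$. Put $\lambda_0=\sqrt{(p\wedge n^2)(q\wedge n^2)}/n$. For a small absolute constant $c>0$ we consider two choices.

The first is $u=0$ and $n\epsilon^2=c\log(1+x)$. Then $\epsilon\le1/4$ because $\log N\le n$, and $pv\le\sqrt Nv=\epsilon^2/x\le c$. Moreover,
\[
N\Upsilon\le c^2x^{-2}\{\cosh\log(1+x)-1\}\le c^2.
\]

The second, used only when $x\le1$, is $u=\bar v$ and $n\epsilon^2=c\min(\sqrt x,x\lambda_0)$. Then $N\Upsilon\le Cc^4$ and
\[
v=\frac{\epsilon^2}{x\sqrt N}\le\frac{c\lambda_0}{n\sqrt N}=\frac c{\sqrt{(p\vee n^2)(q\vee n^2)}}.
\]
Hence $Mv\le1000c$ and $qMv^2\le1000c^2$.

For small $c$, both choices satisfy the hypothesis of Lemma \ref{lem:con}. For both, the event in (a) has probability at least $0.998$ and $\TV(\Q_1,\Q_0)\le0.01$. The better of the two choices has
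\begin{equation}\label{eps}
n\epsilon^2\ge c'\min\{\log(1+\sqrt x),\ x(1+\lambda_0)\}
\end{equation}
for an absolute constant $c'>0$. Exchanging $\bm X$ and $\bm Y$ removes the condition $p\le q$.

\emph{Step 2: general $m_p$ and $m_q$.}
Return to the parameters of the theorem. If $s\ge m_pm_q$, put $l_1=m_p$ and $l_2=m_q$. Otherwise put $l_1=s\wedge m_p$ and $l_2=\lceil s/l_1\rceil\le m_q$, so that $s\le l_1l_2\le2s$. Apply Step 1 with
\[
p_0=\lfloor p/l_1\rfloor,\qquad q_0=\lfloor q/l_2\rfloor,\qquad s_0=\lceil s/(l_1l_2)\rceil\wedge p_0q_0
\]
in place of $p$, $q$ and $s$. Repeat each sign of $\bm X$ $l_1$ times and each sign of $\bm Y$ $l_2$ times, and fill the remaining coordinates with independent random signs. This preserves $H_0$ and does not increase total variation distance.

On the event in Lemma \ref{lem:con}(a), Assumption \ref{ass} holds, because $2p_0l_1^2+p\le(2m_p+1)p$ and likewise for $\bm Y$. On the event in (b), at least $s_0l_1l_2/8\ge s/32$ pairs have $\iota_{ij}\ge\epsilon^2/2304$.

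If $s\ge m_pm_q$, then $x\ge\omega/(4s)$ and $1+\lambda_0\ge\lambda/2$, and we use \eqref{eps}. If $s<m_pm_q$, then $s_0=1$ and $x\ge\sqrt{N/(8s)}\ge\sqrt{\omega/(8s)}$, and we use the first choice. In both cases there is an absolute constant $c''>0$ such that $P\in H_a\{s,c''r_n(s)\}$ with probability at least $1/32-0.002$.

\emph{Step 3: conclusion.}
Suppose that a test has both error probabilities at most $0.001$ for $\mathcal P_0$ against $H_a\{s,c''r_n(s)\}$. It rejects with probability more than $0.029$ under $\Q_1$ and at most $0.005$ under $\Q_0$. This contradicts $\TV(\Q_1,\Q_0)\le0.01$, which proves the theorem for $\alpha=\beta=0.001$.

For general $\alpha+\beta<1$, apply a given test to $\ell$ independent samples and compare its rejection frequency with $(\alpha+1-\beta)/2$. For a suitable $\ell=\ell(\alpha,\beta)$, both error probabilities become at most $0.001$. Since $r_{\ell n}(s)\ge r_n(s)/\ell^2$, the general case follows. \hfill$\Box$

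\subsection*{Proof of Theorem \ref{th:main}}

The lower bound is Theorem \ref{th:lower}. Since $N/\omega=\sqrt{d_Xd_Y}$, we have $Nn^{-k}\le\omega$ whenever $d_Xd_Y\le n^{2k}$. Case (i) follows from \eqref{upper} with $k=2$. Case (ii) follows with $k=K$, because $(2\omega/s)^{1/K}\le(2\omega/s)^{1/2}$ for $s\le\omega$. In case (iii), $\omega\lambda/s\le\sqrt{\omega/s}\le1$. Thus $r_n(s)\asymp\omega\lambda/(ns)$, and the first term in \eqref{upper} suffices. \hfill$\Box$

\subsection*{Proof of Theorem \ref{th:maxsum}}

Use the construction above with $\pi=s/N$, $\epsilon^2=1/(n\log n)$, $u=\bar v$ and $M=\lceil n^2\log n\rceil$. Then $Mv\to0$ and $qMv^2\to0$. By Lemmas \ref{lem:pair} and \ref{lem:con}, $P_n\in H_a\{s,c/(n\log n)\}$ with probability tending to one.

With probability tending to one, $\mathcal G$ holds and the $n$ sampled types are distinct. Given distinct types, the $\bm X$-sample has independent uniform entries. We condition on $A\in\mathcal G$, on distinct types, on the signs $\zeta_l$, on the $\bm X$-sample and on the permutations. The $q$ columns of the $\bm Y$-sample are then independent, with a common law $\nu_1$. Let $\nu_0$ be the uniform law on $(-1,1)^n$.

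\emph{Step 1: comparison of $\nu_1$ and $\nu_0$.}
We claim that, uniformly in the conditioning,
\begin{equation}\label{dom}
|\nu_1-\nu_0|\le o(1)\,\nu_0+\varrho
\end{equation}
as measures, where $\varrho$ has mass at most $\exp(-c\log^2n)$.

Consider the density ratio of $\sqrt n\theta_{11}+\mathcal N(0,1-nu)$ to $\mathcal N(0,1)$. Since $nu\le2\pi/\log n$, on $|z|\le\log n$ it equals
\[
\{1+O(\pi\log n)\}\{1+O(\pi e^{2\sqrt{\log n}})\}=1+O(n^{-5/4}).
\]
Both laws give mass at most $\exp(-c\log^2n)$ to $|z|>\log n$. They therefore satisfy an inequality of the form \eqref{dom}, with $O(n^{-5/4})$ in place of $o(1)$. Such inequalities are preserved by Markov kernels.

Use the decomposition \eqref{dec} in Appendix B to remove the $p=n$ columns of $A$ one at a time. What remains is a centred spherical Gaussian vector, which produces independent random signs. The accumulated relative error is $\{1+O(n^{-5/4})\}^n-1=o(1)$. This proves \eqref{dom}, after decreasing $c$.

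\emph{Step 2: equality of means.}
Under $\nu_1$, any three signs in a column are independent and uniform. Indeed, odd moments vanish because $\phi_j$ has a symmetric law, and products of two distinct signs have mean zero by Lemma \ref{lem:con}(a).

For a fixed $\bm X$-sample, $\tilde\iota_{ij}$ is a linear combination of the following functions of the $j$th column.
\begin{itemize}
\item For $\rho^2$ and $\tau^2$: products $\mathrm{sign}(y_a-y_b)\,\mathrm{sign}(y_c-y_d)$. Each involves at most three observations, or involves four and changes sign under a transposition.
\item For $\tau^*$: functions of four observations that change sign under a transposition.
\item For $D$ and $R$: products $\{I(y_a\le y_f)-I(y_b\le y_f)\}\{I(y_c\le y_f)-I(y_d\le y_f)\}$ with five distinct indices. By \eqref{cdf}, the mean of such a product given the signs is $(\sigma_a-\sigma_b)(\sigma_c-\sigma_d)/12$.
\end{itemize}
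In every case, the mean given the signs is a polynomial of degree at most three in the signs. Hence $\tilde\iota_{ij}$ has the same mean under $\nu_1$ and $\nu_0$. This remains true after permuting the $\bm X$-sample.

\emph{Step 3: the joint law.}
Write $\bm z^\top\bm S=\sum_jS_j$, where $S_j$ is the contribution of the $j$th column. By Step 2, $S_j$ has mean zero under both $\nu_1$ and $\nu_0$. Let $L_j=\max_i\tilde\iota_{ij}$, and write
\[
f_j=e^{\ii S_j}I(L_j\le x_n)=1+\ii S_j+h_j,\qquad|h_j|\le S_j^2/2+I(L_j>x_n).
\]
Since $|h_j|$ is bounded by a power of $n$, \eqref{dom} gives
\[
\Big|\Big(\int f_1\,d\nu_1\Big)^q-\Big(\int f_1\,d\nu_0\Big)^q\Big|
\le q\Big|\int h_1\,d(\nu_1-\nu_0)\Big|\le o(1)\,q\int|h_1|\,d\nu_0+o(1).
\]
Under $\P_0$, the statistics $\tilde\iota_{11},\dots,\tilde\iota_{p1}$ are independent, each with variance $O(n^{-2})$. Thus $q\,\E_0S_1^2=O(1)$. Also $q\,\P_0(L_1>x_n)=O(1)$ by assumption. Averaging over the conditioning completes the proof. \hfill$\Box$

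\subsection*{Proof of Theorem \ref{th:high}}

The upper bound follows from Theorem \ref{th:upper} with $K=\lceil\gamma\rceil$.

For the lower bound, put $k=\lceil\gamma/2\rceil$, $r=\lceil s/p\rceil\le2\sqrt n$ and $n\epsilon^2=cr^{-1/k}$, where $c\le1/4$. Then $r\epsilon\le1$. Let $M=2^\ell$ be the largest power of two not exceeding $p$, and let $\chi_1,\dots,\chi_M$ be the characters of $\mathbb F_2^\ell$. Independently for each $j$, let $\theta_j\in\mathbb R^M$ have a uniformly chosen support of size $r$, with independent entries $\pm\epsilon$ on it. Put $\phi_j=\sum_i\theta_{ij}\chi_i$, so that $|\phi_j|\le1$.

Let $W$ be uniform on $\mathbb F_2^\ell$ and let $\zeta$ be an independent random sign. The sign of $X_i$ is $\zeta\chi_i(W)$ for $i\le M$, and is an independent random sign for $i>M$. The sign of $Y_j$ is $\zeta V_j$, where the $V_j\in\{-1,1\}$ are conditionally independent with means $\phi_j(W)$.

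The coordinates of $\bm X$ are pairwise independent, and
\[
\E\sum_{j\ne j'}\kappa^2(Y_j,Y_{j'})\le q^2\epsilon^4r^2/M=o(q).
\]
There are $qr\ge s$ cross pairs whose signs have correlation $\pm\epsilon$. Hence the law belongs to $H_a(s,\epsilon^2/144)$ with probability tending to one.

Given $W_1,\dots,W_n$, the columns $(V_{l,j})_{l\le n}$ are independent. By Parseval's identity, each has $\chi^2$ divergence $\sum_{\mathcal S\ne\emptyset}c_{\mathcal S}^2$ from the uniform law, where $c_{\mathcal S}=\E_\theta\prod_{l\in\mathcal S}\phi_1(W_l)$. The entries of $\theta_1$ are exchangeable. Expanding the product and using inclusion-exclusion therefore writes $c_{\mathcal S}$ as a linear combination, over partitions of $\mathcal S$ into blocks $\mathcal B$, of
\[
\prod_{\mathcal B}\sum_{i=1}^M\chi_i\Big(\sum_{l\in\mathcal B}W_l\Big).
\]
Let $\mathcal E$ be the event that no nonempty set of at most $2k-2$ of the $W_l$ sums to zero. Then $\P(\mathcal E^c)=O(n^{2k-2}/M)=o(1)$. On $\mathcal E$, $c_{\mathcal S}=0$ for $1\le|\mathcal S|\le2k-2$. By symmetry, $c_{\mathcal S}=0$ also when $|\mathcal S|$ is odd.

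Let $Z$ be the size of the intersection of the supports of $\theta_1$ and $\theta_2$. Since $\E c_{\mathcal S}^2=\E(\theta_1^\top\theta_2)^{|\mathcal S|}$,
\[
\E\sum_{|\mathcal S|\ge2k}c_{\mathcal S}^2\le\sum_{d\ge2k}\frac{(n\epsilon^2)^d}{d!}\E Z^d\le(n\epsilon^2)^{2k}\,\E(e^Z-1)\le C(n\epsilon^2)^{2k}\frac{r^2}M.
\]
The last step uses that the hypergeometric moment generating function is at most the binomial one \citep[Theorem 4]{hoeffding1963}, and that $r^2/M\to0$.

Consider the null law with the same $\bm X$ and an independent $\bm Y$ with independent coordinates. Since $q\le2M$, its sample law is within total variation distance $o(1)+(2Cc^{2k})^{1/2}$ of the mixture. For small $c$ and large $n$ this is less than $(1-\alpha-\beta)/2$, so $\delta_n^*(s)\ge\epsilon^2/144$. \hfill$\Box$

\section{Proofs of the lemmas}

\subsection*{Proof of Lemma \ref{lem:pair}}

By the Cauchy--Schwarz inequality, $\rho^2\le144R$ and $\tau^2\le32(D+R)$. Hence $\iota\le6\tau^*$. After transforming the margins to be uniform on $[0,1]$, the function $\Delta$ is $1$-Lipschitz in each argument and vanishes on the boundary. If $|\Delta|=h$ at a point, the square of side $h/2$ centred there lies in $[0,1]^2$, and $|\Delta|\ge h/2$ on it. Thus $R\ge h^4/16$, which proves (a).

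For $|x|\le1$,
\begin{equation}\label{cdf}
\P(\sigma U\le x\mid\sigma)=\frac{1+x}2-\frac\sigma2(1-|x|).
\end{equation}
So $\Delta(x,y)=c(1-|x|)(1-|y|)/4$. This gives $\kappa=|c|$, $\rho=3c/4$, $\tau=c/2$, $D=R=c^2/144$ and $\tau^*=c^2/4$. \hfill$\Box$

\subsection*{Proof of Lemma \ref{lem:anti}}

We may assume that $\mu>0$. By independence of the blocks,
\[
\E F_m^l=\sum_{e_1,\dots,e_l}w_{e_1}\cdots w_{e_l}\big\|\E(\bar\xi_{e_1}\otimes\dots\otimes\bar\xi_{e_l})\big\|^{2k}.
\]
Expand the averages, and group the terms according to which copies coincide. This gives
\[
\big\|\E(\bar\xi_{e_1}\otimes\dots\otimes\bar\xi_{e_l})\big\|\le\sum_\Pi\prod_{\mathcal B\in\Pi}m^{1-|\mathcal B|}\Big\|\E\bigotimes_{a\in\mathcal B}\xi_{e_a}\Big\|,
\]
where $\Pi$ runs over the partitions of $\{1,\dots,l\}$. There are $2$ partitions for $l=2$ and $15$ for $l=4$. Put $h_l=m^{-2k(l-1)}\E F_1^l$, so that $h_1=\mu$. Raising the last display to the power $2k$, using convexity and summing over the indices, we obtain
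\begin{equation}\label{mom}
\E F_m^2\le4^k\max(h_1^2,h_2),\qquad
\E F_m^4\le15^{2k}\max(h_1^4,\ h_1^2h_2,\ h_2^2,\ h_1h_3,\ h_4).
\end{equation}

Under (b), $\E F_m^2\le4^k\mu^2$. The Paley--Zygmund inequality, applied to $|F_m|$, gives $\P(|F_m|\ge\mu/2)\ge4^{-k-1}$.

Under (a), put $\sigma^2=\E F_m^2$ and $b=m^{-2k}\sum_ew_e\le2\sigma$. The variable $F_m$ is an average of $m^{2k}$ copies of $F_1$. The product of any two of them has nonnegative mean, because this mean is the second moment of a conditional expectation given their shared arguments. Hence $h_2\le\sigma^2$. Since $|F_1|\le\sum_ew_e$, we also have $h_3\le bh_2$ and $h_4\le b^2h_2$. By \eqref{mom}, $\E F_m^4\le4\cdot15^{2k}\sigma^4$. The Paley--Zygmund inequality now gives
\[
\P(|F_m|\ge\mu/2)\ge\P(F_m^2\ge\sigma^2/4)\ge\frac9{64}\,15^{-2k}.
\]
This proves the lemma. \hfill$\Box$

\subsection*{Proof of Lemma \ref{lem:con}}

(a) The signs of $X_i$ and $X_{i'}$ have correlation $(A^\top A)_{ii'}/M$, whose mean square is $1/M$ for $i\ne i'$. Markov's inequality gives the claim for $\bm X$.

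For $w\ne w'$, put $G=(AA^\top)_{ww'}$. The two rows of $A$ differ in $(p-G)/2$ places, and $\E\cos(2\theta_{11})=e^{-2\bar v}$. On $\mathcal G$, therefore,
\[
\E[\cos\{\phi_j(w)\mp\phi_j(w')\}\mid A]=\exp\{-\bar vp-u(\Lambda M-p)\pm(\bar v-u)G\}.
\]
It follows that $\Sigma_{ww'}=\E\{\sin\phi_j(w)\sin\phi_j(w')\mid A\}$ satisfies
\[
\Sigma_{ww'}=e^{-\bar vp-u(\Lambda M-p)}\sinh\{(\bar v-u)G\}.
\]
This is zero if $u=\bar v$, and at most $\bar v|G|$ in absolute value if $u=0$. Also $\E G^2=p$ and $\Sigma_{ww}\le pv+\Lambda Mu$.

For $j\ne j'$, the signs of $Y_j$ and $Y_{j'}$ have correlation $e^{-1}M^{-1}\sum_w\sin\phi_j(w)\sin\phi_{j'}(w)$. The vectors $\phi_j$ are independent given $A$, so
\[
\E\{\kappa^2(Y_j,Y_{j'})I(\mathcal G)\}\le M^{-2}\sum_{w,w'}\E\{\Sigma_{ww'}^2I(\mathcal G)\}\le C(pv^2+Mu^2).
\]
Markov's inequality gives the claim for $\bm Y$.

(b) Condition on $A$, and write $\phi_j(w)=\theta_{ij}A_{wi}+\phi'(w)$. Here $\phi'$ is independent of $\theta_{ij}$. Since $\E\{\phi'(w)^2\mid A\}\le1/4$, we have $\sum_w\phi'(w)^2\le M$ with probability at least $3/4$. On this event, the values of $c_{ij}$ at $\theta_{ij}=\epsilon$ and at $\theta_{ij}=-\epsilon$ differ by
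\[
2e^{-1/2}(\sin\epsilon)\,M^{-1}\sum_w\cos\phi'(w)\ge e^{-1/2}\sin\epsilon\ge\epsilon/2.
\]
One of the two values therefore has modulus at least $\epsilon/4$.

Let $Z$ count the pairs with $\theta_{ij}\ne0$ and $|c_{ij}|\ge\epsilon/4$. We have shown that $\E(Z\mid A)\ge3N\pi/8$. Since $Z$ is at most the number of nonzero $\theta_{ij}$, $\E Z^2\le2(N\pi)^2$. The Paley--Zygmund inequality gives $\P(Z\ge N\pi/8)\ge1/32$. Given $A$, the columns contribute independently to $Z$, so $\var(Z\mid A)\le N\pi+(N\pi)^2/q$. Chebyshev's inequality gives the second claim.

(c) The law $\Q_0$ is the product of the laws of the $\bm X$-sample and the $\bm Y$-sample under $\Q_1$. If $\Q_1$ is within distance $t$ of some product law, it is therefore within distance $3t$ of $\Q_0$. At a cost of $n^2/M$ we may condition on the sampled types being distinct. By symmetry we may then take $W_l=l$ for $1\le l\le n$.

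Let $Z_j\in\mathbb R^n$ be the first $n$ entries of $\phi_j$ plus independent standard normal noise. For a standard normal $g$ we have $\E\sin(x+g)=e^{-1/2}\sin x$. We may thus generate $V_{l,j}$ with conditional mean $\sin Z_j(l)$.

If $\bm Z=(Z_1,\dots,Z_q)$ were independent of $A$, the two samples would be independent. This holds despite the common signs $\zeta_l$, because multiplying the rows of $A$ by signs does not change its law. Let $Q_A$ be the law of $\bm Z$ given $A$, and let $A'$ be an independent copy of $A$. By convexity, the distance of the law of $(A,\bm Z)$ from the product of its marginals is at most $\{\E\,\mathrm H^2(Q_A,Q_{A'})\}^{1/2}$.

Let $A^{(i)}$ be $A$ with its $i$th column resampled. The Efron--Stein inequality \citep[Theorem 3.1]{boucheron2013} states that
\[
\E\{f(A)-f(A')\}^2\le\sum_i\E\{f(A)-f(A^{(i)})\}^2.
\]
Applying it to the square root of the density of $Q_A$ at each point and integrating, we get
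\begin{equation}\label{ES}
\E\,\mathrm H^2(Q_A,Q_{A'})\le\sum_{i=1}^p\E\,\mathrm H^2(Q_A,Q_{A^{(i)}}).
\end{equation}
Let $a_i$ consist of the first $n$ entries of the $i$th column of $A$. On $\mathcal G$, the vector $Z_j$ has the law of a sum of two independent vectors,
\begin{equation}\label{dec}
\Big[a_i\theta_{ij}+\mathcal N(0,\mathbf I_n-ua_ia_i^\top)\Big]+
\Big[\sum_{i'\ne i}a_{i'}\theta_{i'j}+\mathcal N\Big\{0,u\Big(\Lambda M\mathbf I_n-\sum_{i'\ne i}a_{i'}a_{i'}^\top\Big)\Big\}\Big].
\end{equation}
The first covariance matrix is positive definite because $nu\le1/4$, and the second is positive semidefinite on $\mathcal G$. The second vector does not involve column $i$. The law of the first differs from $\mathcal N(0,\mathbf I_n)$ only in the direction $a_i$. Its $\chi^2$ divergence from that law is
\[
\chi_*^2=\chi^2\{\sqrt n\theta_{11}+\mathcal N(0,1-nu)\,\|\,\mathcal N(0,1)\}.
\]
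If both $A$ and $A^{(i)}$ lie in $\mathcal G$, then data processing, subadditivity over $j$ and the triangle inequality give $\mathrm H^2(Q_A,Q_{A^{(i)}})\le4q\chi_*^2$. The right side of \eqref{ES} is therefore at most $4N\chi_*^2+8pe^{-M}$.

It remains to show that $\chi_*^2\le\Upsilon$. Expanding the density ratio in Hermite polynomials gives
\[
\chi_*^2=\sum_{d\ge1}\frac{\mu_d^2}{d!},\qquad\mu_d=\E(\sqrt n\theta_{11}+\ii\sqrt{nu}\,g)^d,
\]
where $g$ is standard normal. The odd terms vanish. Put $b=\sqrt n\epsilon$. If $u=0$, then $\mu_d=\pi b^d$ for even $d$, and $\chi_*^2=\pi^2(\cosh b^2-1)$.

If $u=\bar v$, then $|\mu_2|=n|v-\bar v|\le2\pi b^4$. For even $d\ge4$, using $nu\le2\pi b^2$ and $\E g^d\le\sqrt{d!}$,
\[
|\mu_d|\le2^{d-1}\{\pi b^d+(2\pi)^{d/2}b^d\sqrt{d!}\}\le\pi(3b)^d\sqrt{d!}.
\]
For $b\le1/4$, summing the series gives $\chi_*^2\le C\pi^2b^8$. \hfill$\Box$

\end{document}
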